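# A Short Proof that Gradient Weights are Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient weights measure how much a regression function on $\mathbb R^d$ varies along each coordinate. Kpotufe and Boularias estimate them by finite differences of a kernel regressor and give a finite-sample error bound. We derive this bound from one deterministic inequality and two short lemmas, without VC theory or McDiarmid's inequality. The noise term of the published statement is false as printed, as we show by example. We prove the theorem with that term corrected, keeping the estimator, the confidence level and all other terms.

## 1 Introduction

The influence of coordinate $i$ on a regression function $f$ can be measured by $\|f_i'\|_{1,\mu}=\mathbb E|f_i'(X)|$. Kpotufe and Boularias [1] use these norms to rescale the inputs of distance-based regressors. Their main theorem bounds the error of an estimator $\mathbf W_i$ that averages finite differences of a kernel estimate $f_{n,h}$.

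The differences are dependent, since one sample supplies the regressor, the points where it is evaluated, and a test that discards unreliable points. The proof in [1] handles this by uniform control over all balls. It uses relative VC bounds, Sauer's lemma, and McDiarmid's inequality under a conditioned law. We show that binomial tails and the convexity of the exponential suffice.

The statement in [1] cannot be proved verbatim, for two reasons. Its noise factor $A(n)$ is too small, and kernels that drop to zero immediately after $1/2$ need an extra boundary term. Section 4.2 gives the corrected statement and compares it with the original. Section 4.3 contains the entire proof. The appendix contains only the counterexamples.

### Most related work

The variance argument of [1] comes from Kpotufe's analysis of $k$-NN regression [2]. Gradient weighting was developed further in [3], and extended to gradient outer products in [4] and Jacobian outer products in [5]. The proof in [5] retains the three tools above and adds a covering argument. We know of no earlier proof that avoids them.

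Our ingredients are classical. The split into bias, noise and boundary errors, and the treatment of the bias, follow [1]. Counting neighbors with binomial tails is standard in the pointwise analysis of local regressors (see e.g. [6]). Lemma 2 combines the usual Bernstein computation with Hoeffding's convexity argument for averages of dependent variables [7, Section 5].

## 2 Technical motivation

**An average needs no uniform bound.** The noise in $\mathbf W_i$ is controlled by an average of pointwise errors. By convexity, a bound on the exponential moment of each error also holds for their average, however they depend on each other.

**Only a few balls matter.** A shifted sample point may fall outside the support, where nothing is assumed about the mass of balls. However, the estimator uses such a point only if some sample point lies nearby, and we can count the neighbors of that sample point instead. In all, only $(2d+1)n$ centers need checking.

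## 3 Estimating $\|f_i'\|_{1,\mu}$

Let $(X_k,Y_k)_{k\le n}$ be i.i.d., and let $\mathbf X=(X_k)_{k\le n}$. Write $\mu_n$ and $\mathbb E_n$ for the empirical measure and mean. Balls are closed and Euclidean. The kernel estimate is
$$f_{n,h}(z)=\sum_k w_k(z)Y_k,\qquad w_k(z)=\frac{K(\|z-X_k\|/h)}{\sum_j K(\|z-X_j\|/h)}.$$
Its value where the denominator vanishes plays no role. Given $t>0$ and $0<\delta<1$, the estimator of [1] is
$$\mathbf W_i=\mathbb E_n\left[\frac{|f_{n,h}(X+te_i)-f_{n,h}(X-te_i)|}{2t}\,\mathbf 1_{A_{n,i}(X)}\right].$$
Here $A_{n,i}(X)$ is the event that both balls $B(X\pm te_i,h/2)$ contain at least
$$n\alpha_n=2d\ln 2n+\ln(4/\delta)$$
sample points. When it holds, we call the two points $X\pm te_i$ *accepted*.

The kernel is nonnegative and vanishes on $(1,\infty)$. Put $\kappa(r)=\sup K/\inf_{[0,r]}K$. As in the proof in [1], $K$ is bounded, and bounded away from zero on $[0,1/2]$, so $\kappa(1/2)<\infty$.

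Call $K$ *regular* if $\kappa(1/2+\gamma)<\infty$ for some $0<\gamma\le1/2$. This holds whenever $K$ is continuous at $1/2$, and in particular for the box kernel $\mathbf 1_{[0,1]}$.

## 4 Consistency of the estimator $\mathbf W_i$

### 4.1 Theoretical setup

#### 4.1.1 Marginal $\mu$

The support $\mathcal X$ of $\mu$ has diameter $1$, and $\mu(B(x,r))\ge C_\mu r^d$ for all $x\in\mathcal X$ and $0<r\le1$. The bandwidth satisfies
$$nh^d\ge\ln^2(n/\delta),\qquad h\le 1.$$
The restriction to radii up to the diameter is implicit in [1], since the mass condition cannot hold for all $r$. Constants that depend on $\mu$ may depend on $d$.

#### 4.1.2 Regression function and noise

The function $f$ is continuously differentiable on $\mathcal X+B(0,\tau)$, where $|f_i'|\le L_i$. Thus $L_i$ is the $|f_i'|_{\sup}$ of [1]. Put $L=\sum_iL_i$.

Given $X=x$, the noise $\eta=Y-f(X)$ has mean zero and variance at most $\sigma^2$. Let
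$$C_Y(p)=\inf\Big\{c>0:\ \sup_x\mathbb P(|\eta|>c\mid X=x)\le p\Big\},\qquad b=C_Y(\delta/2n).$$
Tail probabilities are right-continuous, so $\mathbb P(|\eta|>b\mid X=x)\le\delta/2n$ for every $x$.

#### 4.1.3 Parameters varying with $t$

Let $\partial_{t,i}$ be the set of $x\in\mathcal X$ for which at least one of $x\pm te_i$ lies outside $\mathcal X$. Put
$$\beta_i=\sqrt{\frac{\ln(2d/\delta)}n}+\mu(\partial_{t,i}),\qquad \epsilon_{t,i}=\sup_{x\in\mathcal X,\ |s|\le t}|f_i'(x)-f_i'(x+se_i)|.$$

### 4.2 Main theorem

**Theorem 1.** *There are constants $C=C(\mu,K)$ and $N=N(\mu)$ with the following property. Let $t+h\le\tau$, $0<\delta<1$ and $n\ge N$, and set*
$$\ell=\ln\frac{8d}\delta,\qquad A_*(n)=C\left(\sigma^2\ell+\frac{b^2\ell^2}{\ln^2(n/\delta)}\right).$$
*If $K$ is regular, then with probability at least $1-2\delta$, for all $i\in[d]$,*
$$\Big|\mathbf W_i-\|f_i'\|_{1,\mu}\Big|\le\frac1t\left(\sqrt{\frac{A_*(n)}{nh^d}}+hL\right)+2L_i\beta_i+\epsilon_{t,i}.\tag{1}$$
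*If $K$ is not regular, the same holds after adding to the right side*
$$\frac{C\beta_i}{t}\left(\sigma\sqrt{\frac{\ell}{n\alpha_n}}+\frac{b\ell}{n\alpha_n}\right).\tag{2}$$

Theorem 1 of [1] asserts (1) for all kernels, with $A_*(n)$ replaced by
$$A(n)=Cd\,b^2\sigma^2/\ln(n/\delta).$$
The variance lemma on which it rests [1, Lemma 7] states only the larger factor
$$A'(n)=Cd\,b^2\sigma^2\ln(n/\delta).$$
The next proposition, proved in the appendix, shows that corrections are unavoidable.

**Proposition 1.** *Let $f=0$, and consider (1) with a number $A$ in place of $A_*(n)$.*

*(a) Let $\mu$ be uniform on $[0,1]$, $K=\mathbf 1_{[0,1]}$, $h=1/8$ and $t=1/4$. Fix $\delta\le1/4$ and any centered noise law, independent of $X$, with variance $\sigma^2>0$. For large $n$, the bound can hold with probability $1-2\delta$ only if $A>\sigma^2/1152$.*

*(b) Let $\mu$ be uniform on $[0,1/2]^4$, $K=\mathbf 1_{[0,1/2]}$, $h=t=1/8$ and $\delta=1/n$. Let the noise be an independent uniform sign. For large $n$, the bound can hold with probability $1-2\delta$ only if $A\ge n^{1/6}$.*

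For noise $\pm\sigma$ we have $b=\sigma$ and $A(n)\to0$, so (a) refutes the printed theorem. Taking $\sigma$ small also refutes the version with $A'(n)$, because the law of $\mathbf W_1/\sigma$ does not depend on $\sigma$. By (b), no power of $\ln(n/\delta)$ can substitute for the term (2).

For regular kernels, Theorem 1 compares with the two claims of [1] as follows.

- **The factor $A'(n)$.** If $b,\sigma\ge1$, which excludes the scaling defect, then $A_*(n)\le2A'(n)$ for all $\delta$ and all $n\ge 8d$.
- **The printed factor $A(n)$.** For fixed $\delta$ and fixed noise, $A_*(n)=C\sigma^2\ell+o(A(n))$. So the printed bound follows, with a constant depending also on $\delta$ and the noise, whenever $\liminf A(n)>0$. This includes Gaussian noise. In the setting of (a), the condition $\liminf A(n)>0$ is also necessary.

For noise with exponential tails and fixed $\delta$, $A_*(n)$ is bounded. The noise term in (1) then vanishes as soon as $nh^dt^2\to\infty$, which gives the consistency conclusion of [1] with a logarithm to spare.

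### 4.3 Proof of Theorem 1

We use two standard tail bounds.

- **Hoeffding** [7]. The mean of $n$ independent variables in $[0,c]$ exceeds its expectation by more than $cr$ with probability at most $e^{-2nr^2}$. The same holds for deviations below the expectation.
- **Chernoff** [8, Chapter 4]. A binomial variable $S$ satisfies $\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/8}$.

We begin with the deterministic inequality. Let $Q_i$ list the accepted points $X_j\pm te_i$, so that $|Q_i|\le2n$. Put $\xi(z)=\sum_kw_k(z)\eta_k$.

For $z\in Q_i$, the weights $w_k(z)$ are nonnegative and sum to one. If $w_k(z)>0$, the segment from $X_k$ to $z$ has length at most $h$ and lies in $\mathcal X+B(0,\tau)$, so $|f(X_k)-f(z)|\le hL$. Hence
$$|f_{n,h}(z)-f(z)|\le|\xi(z)|+hL.$$
By the mean value theorem, $(f(X_j+te_i)-f(X_j-te_i))/2t$ is within $\epsilon_{t,i}$ of $f_i'(X_j)$. If $A_{n,i}(X_j)$ fails, the $j$th term of $\mathbf W_i$ is zero, which is within $L_i$ of $|f_i'(X_j)|$. Averaging over $j$ gives
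$$\Big|\mathbf W_i-\mathbb E_n|f_i'(X)|\Big|\le\frac1t\left(\frac1{2n}\sum_{z\in Q_i}|\xi(z)|+hL\right)+L_i\,\mathbb E_n\mathbf 1_{\bar A_{n,i}(X)}+\epsilon_{t,i}.\tag{3}$$

The first lemma will control both the rejected points and the size of the weights.

**Lemma 1 (Counts).** *Let $0<\gamma\le1/2$ and $m_\gamma=C_\mu n(\gamma h)^d/4$. There is $N_\gamma$, depending only on $\gamma$ and $\mu$, such that the following holds for $n\ge N_\gamma$. We have $m_\gamma\ge 8n\alpha_n$. Moreover, with probability at least $1-\delta/8$, every $z\in\mathcal X$ of the form $X_j$ or $X_j\pm te_i$ has at least $m_\gamma$ sample points in $B(z,\gamma h)$.*

*Proof.* For $n\ge2$ we have $n\alpha_n\le6d\ln(n/\delta)$, while $m_\gamma\ge C_\mu\gamma^d\ln^2(n/\delta)/4$. Since $\ln(n/\delta)\ge\ln n$, the first claim holds beyond a threshold independent of $\delta$.

Fix one of the $(2d+1)n$ candidates $z$ and condition on its $X_j$. If $z\in\mathcal X$, the number of other sample points in $B(z,\gamma h)$ is binomial with mean at least $2m_\gamma$. By Chernoff's bound, the total failure probability is at most
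$$(2d+1)n\,e^{-m_\gamma/4}\le(2d+1)n\,(2n)^{-4d}(\delta/4)^2\le\delta/8.\qquad\square$$

The second lemma bounds the noise in (3). Let $\mathcal T$ be the event that $|\eta_k|\le b$ for all $k$, so that $\mathbb P(\mathcal T)\ge1-\delta/2$. Put
$$V(\omega)=3\big(\sigma\sqrt{\omega\ell}+b\omega\ell\big).$$

**Lemma 2 (Noise).** *Condition on $\mathbf X$. Let $Q$ be a fixed list of accepted points whose weights $w_k(z)$ are all at most $\omega$. Then*
$$\mathbb P\Big(\mathcal T\ \text{ and }\ \sum_{z\in Q}|\xi(z)|>|Q|\,V(\omega)\Big)\le\frac\delta{4d}.$$

*Proof.* We may assume that $\sigma>0$ and $Q$ is nonempty, so $\omega\ge1/n$. Let $\bar\eta_k=\eta_k\mathbf 1_{|\eta_k|\le b}$ and $\bar\xi(z)=\sum_kw_k(z)\bar\eta_k$. Then $\bar\xi=\xi$ on $\mathcal T$. The $\bar\eta_k$ are independent, $\mathbb E\bar\eta_k^2\le\sigma^2$, and by Cauchy–Schwarz
$$|\mathbb E\bar\eta_k|=\big|\mathbb E\,\eta_k\mathbf 1_{|\eta_k|>b}\big|\le\sigma\sqrt{\delta/2n}\le\sigma\sqrt\omega.$$

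Take $\lambda=3\ell/V(\omega)$, so that $\lambda b\omega\le1$ and $\lambda\sigma\sqrt\omega\le\sqrt\ell\le\ell$. If $|U|\le1$, then $e^U\le1+U+U^2$, and hence $\mathbb Ee^U\le\exp(\mathbb EU+\mathbb EU^2)$. Apply this to each $U=\pm\lambda w_k(z)\bar\eta_k$. Since $\sum_kw_k(z)=1$ and $\sum_kw_k(z)^2\le\omega$, we get
$$\mathbb Ee^{\lambda|\bar\xi(z)|}\le\mathbb Ee^{\lambda\bar\xi(z)}+\mathbb Ee^{-\lambda\bar\xi(z)}\le2\exp\big(\lambda\sigma\sqrt\omega+\lambda^2\sigma^2\omega\big)\le2e^{2\ell}.$$

By convexity, the average $Z$ of $|\bar\xi(z)|$ over $Q$ also satisfies $\mathbb Ee^{\lambda Z}\le2e^{2\ell}$. Markov's inequality gives $\mathbb P(Z>V(\omega))\le2e^{-\ell}=\delta/4d$. $\square$

We now bound the terms of (3), taking $N=N_{1/2}$.

*Sampling error and rejected points.* Let $r=\sqrt{\ln(2d/\delta)/n}$. By Hoeffding's bound, except with probability $3d(\delta/2d)^2\le3\delta/4$, we have for all $i$
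$$\Big|\mathbb E_n|f_i'(X)|-\|f_i'\|_{1,\mu}\Big|\le L_ir\le L_i\beta_i,\qquad\mu_n(\partial_{t,i})\le\beta_i.\tag{4}$$
On the event of Lemma 1 with $\gamma=1/2$, $A_{n,i}(X_j)$ holds whenever $X_j\notin\partial_{t,i}$. So $\mathbb E_n\mathbf 1_{\bar A_{n,i}(X)}\le\beta_i$. Together these give the term $2L_i\beta_i$ in (1).

*Noise, for regular $K$.* Choose $\gamma$ with $\kappa(1/2+\gamma)<\infty$. Each accepted $z$ is within $h/2$ of some $X_j$, and
$$B(X_j,\gamma h)\subset B\big(z,(1/2+\gamma)h\big).$$
If $n\ge N_\gamma$, Lemma 1 therefore bounds all weights at $z$ by $\kappa(1/2+\gamma)/m_\gamma$. If $n<N_\gamma$, they are at most $1\le N_\gamma/(nh^d)$. In both cases they are at most $\omega=C_0/(nh^d)$, where $C_0=C_0(\mu,K)\ge1$. Lemma 2 and $nh^d\ge\ln^2(n/\delta)$ then give, for $C\ge18C_0^2$,
$$\frac1{2n}\sum_{z\in Q_i}|\xi(z)|\le V(\omega)\le\sqrt{\frac{A_*(n)}{nh^d}}.\tag{5}$$

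*Noise, for other $K$.* Apply Lemma 2 separately to the points of $Q_i$ inside and outside $\mathcal X$. Those inside have weights at most $\kappa(1/2)/m_{1/2}$ by Lemma 1, and contribute as in (5). Those outside number at most $2n\beta_i$ by (4). Being accepted, they have weights at most $\omega'=\kappa(1/2)/(n\alpha_n)$. They add at most $\beta_iV(\omega')/t$ to (3), which is bounded by (2).

It remains to add up the failure probabilities. They are $3\delta/4$ for (4), $\delta/4$ for at most two uses of Lemma 1, $\delta/2$ for $\mathcal T$, and $\delta/2$ for at most $2d$ uses of Lemma 2. The total is $2\delta$, and Theorem 1 follows. $\square$

## 5 Final remarks

The proof uses only the lower bound on the mass of balls and the bounds on the derivatives and the noise. The continuous density and uniformly continuous gradient assumed in [1] serve only to make $\mu(\partial_{t,i})$ and $\epsilon_{t,i}$ vanish with $t$. Lemma 2 uses nothing about the regressor except that its weights are nonnegative, sum to one and depend only on $\mathbf X$. It therefore applies equally to $k$-NN weights, with $\omega=1/k$.

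## Appendix

### A Counterexamples to the printed bound

Since $f=0$, the right side of (1) reduces to $t^{-1}\sqrt{A/(nh^d)}$.

*Proof of Proposition 1(a).* Let $J=\{j:X_j\in[0.4,0.6]\}$. For $j\in J$, the window $B(X_j+t,h)$ lies in $(1/2,1)$ and the window $B(X_j-t,h)$ lies in $(0,1/2)$. By the Glivenko–Cantelli theorem, almost surely for large $n$, we have $|J|\ge n/6$, each of these windows holds at least $n/5$ sample points, and their centers are accepted. Put
$$a_k=\frac1n\sum_{j\in J}\big(w_k(X_j+t)-w_k(X_j-t)\big).$$
The triangle inequality gives $\mathbf W_1\ge2|\sum_ka_k\eta_k|$.

No sample point lies in both a left and a right window, so $\sum_k|a_k|=2|J|/n\ge1/3$. Thus $\|a\|_2\ge1/(3\sqrt n)$, while $\max_k|a_k|\le5/n$. Since $\max_k|a_k|/\|a\|_2\to0$, Lindeberg's central limit theorem applies conditionally on the inputs. It shows that $\sum_ka_k\eta_k/(\sigma\|a\|_2)$ converges in law to a standard normal $G$. Therefore
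$$\liminf_n\ \mathbb P\Big(\mathbf W_1>\frac{\sigma}{3\sqrt n}\Big)\ge\mathbb P(|G|>1/2)>0.6>2\delta.$$
If $A\le\sigma^2/1152$, the claimed bound $\sqrt{128A/n}$ is at most $\sigma/(3\sqrt n)$. It then fails with probability greater than $2\delta$. $\square$

*Proof of Proposition 1(b).* Put $u=(\ln^2n/n)^{2/5}$ and
$$S=\left[\tfrac7{16}-2u,\ \tfrac7{16}-u\right]\times\left[\tfrac1{16},\ \tfrac7{16}\right]^3,$$
so that $\mu(S)\asymp u$. Let $x\in S$ and let $n$ be large. The ball $B(x+te_1,h/2)$ meets the cube in a spherical cap of height between $u$ and $2u$. In dimension four, this cap has mass $\asymp u^{5/2}=\ln^2n/n$. The ball $B(x-te_1,h/2)$ lies inside the cube and is disjoint from the first.

Condition on $X_1=x$. We have $n\alpha_n=O(\ln n)$. So by Chebyshev's inequality, with probability tending to one uniformly in $x\in S$, the cap holds $M\asymp\ln^2n$ sample points and $A_{n,1}(X_1)$ holds.

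Given such inputs, $\xi_\pm=f_{n,h}(x\pm te_1)$ are independent and centered, and $\xi_+$ is an average of $M$ signs. By the inequalities of Jensen and Hölder,
$$\mathbb E|\xi_+-\xi_-|\ge\mathbb E|\xi_+|\ge\frac{(\mathbb E\xi_+^2)^{3/2}}{(\mathbb E\xi_+^4)^{1/2}}\ge\frac1{\sqrt{3M}}.$$
The $n$ terms of $\mathbf W_1$ are nonnegative and identically distributed. Hence, for some constant $c>0$,
$$\mathbb E\mathbf W_1\ge \frac{cu}{\ln n}=c\,n^{-2/5}(\ln n)^{-1/5}.$$

On the other hand, $\mathbf W_1\le8$ always. If the claimed bound holds with probability $1-2/n$, then $\mathbb E\mathbf W_1\le512\sqrt{A/n}+16/n$. Comparing the two estimates gives $A\ge c'n^{1/5}(\ln n)^{-2/5}$ for some $c'>0$, and this exceeds $n^{1/6}$ for large $n$. $\square$
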